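# How many small systems are needed to verify fluent switching in a large "warm" stand-by system

Claude

*Autonomous unpublished manuscript*

Fluent switching of "warm" stand-by units is tested from the failure times of systems with $k$ units, and the conclusion is applied to a system with $m$ units. We assume the accelerated failure time (AFT) model with factor $r\in(0,1)$. Under the alternative, switching ages a unit by a non-negative random amount whose law depends only on the switching time, and the reliability of the $m$-unit system falls by at least $\varepsilon$ at some moment.

For exponential units and small $\varepsilon$, the necessary and sufficient number of tested systems has order $\varepsilon^{-2}(m/k)^{2+1/r}$, uniformly in $2\le k\le m$. For bounded, continuous, positive densities with Weibull-type tails, and fixed $k$ and $\varepsilon$, we find the exact exponent of $m$. A non-parametric test attains it. The test of Bagdonavičius, Masiulaitytė and Nikulin has a strictly larger exponent.

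**Keywords:** AFT model; Goodness-of-fit; Minimax lower bound; Redundant system; Sedyakin model; Stand-by

**AMS Subject Classification:** 60K10; 62C20; 62G10; 62N05

## 1. Introduction

A spare unit kept under reduced stress wears out slowly while it waits. Reliability calculations for such "warm" reserving usually assume that switching to full stress is fluent, that is, harmless to the unit. This assumption has to be checked, and it is tempting to check it on the smallest possible systems.

Let $S(1,m-1)$ be a non-repairable system with one main unit and $m-1$ stand-by units. In "hot" conditions a unit has c.d.f. $F_1$, density $f$ and survival function $\bar F=1-F_1$. In "warm" conditions its c.d.f. is $F_2(t)=F_1(rt)$, where $0<r<1$. Put $\rho=1-r$.

Let $X_1,X_2,\ldots$ have c.d.f. $F_1$, let $V,V_2,V_3,\ldots$ be uniform on $[0,1]$, and let all these variables be independent. A *damage* is a measurable function $d$ with values in $[0,\infty]$. A unit switched on at time $y$ passes from the age $ry$ to the age $ry+d(y,V)$. The failure times of the systems $S(1,j-1)$ are then

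$$T_d^{(1)}=X_1,\qquad T_d^{(j)}=T_d^{(j-1)}+\Big(X_j-rT_d^{(j-1)}-d(T_d^{(j-1)},V_j)\Big)_+ .\tag{1}$$

We omit the index $d$ when $d=0$. The map $y\mapsto y+(x-ry)_+=\max(y,\rho y+x)$ is non-decreasing, so $T_d^{(j)}\le T^{(j)}$. Set

$$R_j^d(t)=\mathbf P(T_d^{(j)}>t),\qquad \Delta_j(t)=R_j(t)-R_j^d(t)\ge0 .$$

Hypothesis $H_0^*$: $\;d=0$.

Alternative $H_1(m,\varepsilon)$: $\;\sup_t\Delta_m(t)\ge\varepsilon$.

Bagdonavičius, Masiulaitytė and Nikulin [1] derived $H_0^*$ from Sedyakin's principle [2] and tested it by comparing two estimators of a mean. They simulated the power for the damage defined by

$$\bar F(ry+d(y))=(1-p)\bar F(ry),\tag{2}$$

with constant $p$. They also argued that tests on $S(1,1)$ are enough, whatever $m$ is. We determine the cost of this reduction.

Fix $\alpha\in(0,1/2)$. Let $N(m,k,\varepsilon)$ be the least $n$ for which some test, based on the failure times of $n$ independent systems $S(1,k-1)$, has level at most $\alpha$ and power at least $1-\alpha$ throughout $H_1(m,\varepsilon)$. The test may use $F_1$ and $r$. Lower bounds on $N$ therefore remain valid when any number of single units is tested in constant "hot" or "warm" conditions.

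It will be shown that for exponential units and small $\varepsilon$

$$N(m,k,\varepsilon)\asymp\varepsilon^{-2}(m/k)^{2+1/r},\qquad 2\le k\le m$$

(Theorem 2.2). Under the Weibull-type condition (W) of Section 3, with shape $\beta$ and fixed $k,\varepsilon$, we obtain $N=m^{\gamma_k+o(1)}$ with an explicit $\gamma_k$ (Theorem 3.4). Section 4 gives a test that attains this exponent without knowing $F_1$ or $r$. It also shows that the exponent of the test of [1] is $2+2r^{-\beta}>\gamma_2$.

The lower bounds use only damages of the form (2), with $p=0$ up to some moment and $p$ constant afterwards. They concern the design of [1], in which only the failure time of each system is recorded. They do not cover experiments in which switching times are recorded or imposed.

The methods of [1] were developed further in [3] and, parametrically, in [4]. Related stand-by models and imperfect switches are studied in [5], [6]. Goodness-of-fit for Sedyakin's model with prescribed stress changes is treated in [7]. Recursion (1) with $d=0$ is the operator of Greenwood and Hooghiemstra [8]. We know of no earlier bound on the sample size needed to transfer a test from one system size to another.

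We use the standard two-point method [9]. If a test on $n$ observations separates densities $g_0$ and $g_1$ with both errors at most $\alpha$, then

$$n\chi^2\ge n\,\mathrm{KL}(g_1,g_0)\ge(1-2\alpha)\ln\frac{1-\alpha}{\alpha},\qquad \chi^2=\int\frac{(g_1-g_0)^2}{g_0}.\tag{3}$$

## 2. Exponential units

Let $\bar F(t)=e^{-t}$, which only fixes the unit of time. In this section $c,C$ denote positive constants depending only on $r$ and $\alpha$. Set

$$q_0(y)=e^{-ry},\qquad p(y)=1-\mathbf Ee^{-d(y,V)},\qquad q=(1-p)q_0,\qquad \tau_j=r^{-1}\ln j .$$

Imagine an unlimited supply of stand-by units. A unit tried at time $y$ starts with probability $q(y)$ and then works for a standard exponential time. So we can take the failure epochs of operating units to be a Poisson process $\Pi$ of rate one.

The number of units used at an epoch $y$ is geometric on $\{1,2,\ldots\}$ with parameter $q(y)$, and is infinite if $q(y)=0$. Write it as $G_y+W_y$ with independent terms:

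- $G_y$ is geometric with parameter $q_0(y)$ and counts the trials up to the first live unit;
- $W_y$ is zero with probability $1-p(y)$ and otherwise geometric with parameter $q(y)$.

Let $M(t)$ and $W(t)$ be the sums of $G_y$ and $W_y$ over the epochs $y\le t$. Then

$$R_j(t)=\mathbf P(M(t)<j),\qquad \Delta_j(t)=\mathbf P\big(M(t)<j\le M(t)+W(t)\big).\tag{4}$$

In particular, lowering $p$ cannot increase $\Delta_j$. Since

$$\mathbf Ez^{M(t)}=\exp\Big\{-\int_0^t\frac{(1-z)\,dy}{1-z+zq_0(y)}\Big\}=\frac{e^{-t}}{(1-z+ze^{-rt})^{1/r}},$$

we have $\mathbf P(M(t)=l)=\binom{l+1/r-1}{l}e^{-t}(1-e^{-rt})^l$. Summing and using $(1-1/j)^{j-1}\ge e^{-1}$ gives

$$c\,i^{1/r}e^{-t}\le R_i(t)\le C\,i^{1/r}e^{-t},\qquad 1\le i\le j,\quad t\ge\tau_j .\tag{5}$$

We also use Mecke's formula [10]. For a Poisson process $\Xi$ of intensity $\nu$, here the marked process $\Pi$,

$$\mathbf E\sum_{x\in\Xi}h(x,\Xi\setminus\{x\})=\int\mathbf Eh(x,\Xi)\,\nu(dx).$$

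As $\mathbf P(G_y<j)\le jq_0(y)$, it yields

$$\mathbf P\big(M(t)<j,\ W_y>0\text{ for some epoch }y\in(s,t]\big)\le R_j(t)\,j\int_s^tpq_0\,dy .\tag{6}$$

The effect of an arbitrary damage is governed by the functional

$$A_j(t)=\int_0^t\frac{jpq_0}{(1+jq_0)(1+jq)}\,dy .$$

**Lemma 2.1:** *For every damage and every $j\ge2$,*

$$\sup_t\Delta_j(t)\le C\sup_{t\ge\tau_j}e^{\tau_j-t}\min(1,A_j(t)),\tag{7}$$

$$\Delta_j(t+1)\ge c\,e^{\tau_j-t}\min(1,A_j(t)),\qquad t\ge\tau_j .\tag{8}$$

**Proof:** For $t\ge\tau_j$ put

$$A'=\int_0^{\tau_j}\frac{p\,dy}{1+jq},\qquad A''(t)=j\int_{\tau_j}^tpq_0\,dy\le\frac1r .$$

Then $(A'+A''(t))/4\le A_j(t)\le A'+A''(t)$. For $\xi_y=\min(1,W_y/j)$ we have $\mathbf E\xi_y=pj^{-1}\sum_{i=0}^{j-1}(1-q)^i$, so

$$\frac p{1+jq}\le\mathbf E\xi_y\le\frac{2p}{1+jq}.\tag{9}$$

*Upper bound.* By (5) and (6), the part of the event in (4) on which $W_y>0$ for some $y\in(\tau_j,t]$ has probability at most

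$$Ce^{\tau_j-t}A''(t)\le Ce^{\tau_j-t}\min(1,A_j(t)).$$

It remains to bound $P_t=\mathbf P\big(M(t)<j\le M(t)+W(t\wedge\tau_j)\big)$ for all $t$.

Let $y_*$ be the last epoch in $[0,t]$. Put $Z=\sum_{y\le t}e^{-r(y_*-y)}$, the sum being over epochs, with $Z=0$ if there is none. Conditioning on $y_*$ shows that $\mathbf EZ\le1+1/r$. Adding an epoch increases $Z$ by at most one. Moreover,

$$l\,\mathbf P(M(t)=l\mid\Pi)=\sum_{y\le t}\mathbf E\big(G_y\mathbf 1_{\{M(t)=l\}}\mid\Pi\big)\le Z .$$

To see this, condition on all the variables $G$ except $G_{y_*}$. A term with $y\ne y_*$ is at most $q_0(y_*)\mathbf EG_y=e^{-r(y_*-y)}$. The remaining term is at most $\max_i iq_0(y_*)(1-q_0(y_*))^{i-1}\le1$.

If there is an epoch, then $Z\ge1$. Treating $w\le j/2$ and $w>j/2$ separately, we get

$$\mathbf P(j-w\le M(t)<j\mid\Pi)\le2Z\min(1,w/j),\qquad w=0,1,\ldots,\infty .$$

Given $\Pi$, the processes $M$ and $W$ are independent. Hence Mecke's formula and (9) give

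$$P_t\le2\,\mathbf E\Big(Z\sum_{y\le t\wedge\tau_j}\xi_y\Big)\le4(2+1/r)A'.$$

Since also $P_t\le1$, (7) follows.

*Lower bound, late damage.* Replace $p$ by zero outside $(\tau_j,t]$. Require exactly one epoch $y$ in $(\tau_j,t+1]$, together with

$$M(\tau_j)<\lceil j/2\rceil,\qquad G_y\le\lfloor j/2\rfloor,\qquad W_y\ge j .$$

Given $y$, these three events are independent, with probabilities at least $c$, $cjq_0(y)$ and $p(y)/e$. Integrating over $y$, we obtain $\Delta_j(t+1)\ge ce^{\tau_j-t}A''(t)$.

*Lower bound, early damage.* Now replace the original $p$ by zero after $\tau_j$. For $0\le i<j$,

$$\mathbf P\big(M(t+1)-M(\tau_j)=i\big)\ge ce^{\tau_j-t}/j .$$

For $i=0$ this comes from having no epoch in $(\tau_j,t+1]$. For $i\ge1$ it comes from a single epoch, lying in $(\tau_j,\tau_j+1]$, with $G_y=i$.

On $E=\{M(\tau_j)\le j/2\}$, at least $\min(W(\tau_j),j/2)$ values of $i$ produce the event in (4). Thus

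$$\Delta_j(t+1)\ge ce^{\tau_j-t}\,\mathbf E\big[\mathbf 1_E\min(1,W(\tau_j)/j)\big].\tag{10}$$

With sums and products over epochs in $[0,\tau_j]$,

$$\min(1,W(\tau_j)/j)\ge1-\prod_y(1-\xi_y)\ge\sum_y\xi_y-\sum_{y<y'}\xi_y\xi_{y'} .$$

Put $i=\max(1,\lfloor j/4\rfloor)$. For $y\le\tau_j$, (5) gives

$$\mathbf P(M(\tau_j)+G_y\le j/2)\ge R_i(\tau_j)\,\mathbf P(G_y\le i)\ge c_1>0 .$$

By Mecke's formula the expectation in (10) is at least $c_1a-a^2/2$, where $a=\int_0^{\tau_j}\mathbf E\xi_y\,dy\ge A'$. If $a>c_1$, we first replace $p$ by zero on an initial interval so that $a=c_1$. In both cases $\Delta_j(t+1)\ge ce^{\tau_j-t}\min(1,A')$. The two lower bounds imply (8). $\square$

**Theorem 2.2:** *Suppose that the units are exponential. There are $c,C>0$ and $\varepsilon_0\in(0,1/2]$, depending only on $r$ and $\alpha$, such that for all $2\le k\le m$ and $0<\varepsilon\le\varepsilon_0$,*

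$$c\,\varepsilon^{-2}(m/k)^{2+1/r}\le N(m,k,\varepsilon)\le C\,\varepsilon^{-2}(m/k)^{2+1/r}.$$

**Proof:** *Lower bound.* Take $p(y)=\theta\mathbf 1_{\{y>\tau_m\}}$ with $0<\theta<1$. Then $A_m(\tau_m+1)\ge\theta e^{-r}/4$, so (8) gives $\Delta_m(\tau_m+2)\ge c_2\theta$ with some $c_2\in(0,1]$. Put $\varepsilon_0=c_2/2$ and $\theta=\varepsilon/c_2$. This damage belongs to $H_1(m,\varepsilon)$.

The system fails at an epoch if all its remaining units fail to start. So the densities of $T^{(k)}$ and $T_d^{(k)}$ are

$$g_0=\mathbf E\big[(1-q_0)^{k-1-M}\mathbf 1_{\{M<k\}}\big],\qquad g_1=\mathbf E\big[(1-q)^{k-1-M-W}\mathbf 1_{\{M+W<k\}}\big],$$

with all functions evaluated at $t$. They coincide for $t\le\tau_m$.

For $t>\tau_m$ we have $q_0\le1/m$, so $g_0\ge R_k/e$. Separating the cases $W=0$ and $W>0$ and using (6),

$$|g_1-g_0|\le k\theta q_0R_k+\mathbf P(M<k,\ W>0)\le(1+1/r)\,\theta\,\frac km\,R_k .$$

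By (5),

$$\chi^2\le C\theta^2(k/m)^2\int_{\tau_m}^\infty R_k\,dt\le C\varepsilon^2(k/m)^{2+1/r}.$$

Now apply (3).

*Upper bound.* The definition of $A_j$ shows that $A_k\ge(k/m)A_m$. Under $H_1(m,\varepsilon)$, (7) provides $t\ge\tau_m$ with $e^{\tau_m-t}\min(1,A_m(t))\ge c\varepsilon$. Then (8) gives

$$\Delta_k(t+1)\ge\delta:=c\,\varepsilon\,(k/m)^{1+1/r}.\tag{11}$$

Let $\hat R$ be the empirical survival function of the $n$ systems. Reject $H_0^*$ if $\sup_{t\ge\tau_m}(R_k-\hat R)\ge\delta/2$.

The uniform error of an empirical c.d.f. based on $l$ observations exceeds $x$ with probability at most $2e^{-2lx^2}$ [11], so its mean is at most $l^{-1/2}$. Apply this conditionally on the number of observations exceeding $\tau_m$, and add the binomial error of that number. For every damage we get

$$\mathbf E\sup_{t\ge\tau_m}|\hat R-R_k^d|\le2\sqrt{R_k^d(\tau_m)/n}\le C\sqrt{(k/m)^{1/r}/n}.$$

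By Markov's inequality both errors are at most $\alpha$ when $n\ge C\delta^{-2}(k/m)^{1/r}$. $\square$

The experiment thus consumes about $\varepsilon^{-2}m(m/k)^{1+1/r}$ units. Up to a constant factor, this is least when full-size systems are tested.

## 3. Units with Weibull-type tails

In this section $k\ge2$ and $\varepsilon\in(0,1)$ are fixed.

Condition (W): $f$ is bounded, continuous and positive on $(0,\infty)$, and $L=-\ln f$ is regularly varying at infinity with index $\beta>0$.

Weibull laws of shape $\beta\ge1$ satisfy (W). So do, with $\beta=1$, gamma laws of shape at least one, inverse Gaussian laws and Birnbaum–Saunders laws.

We use the following standard properties of regular variation [12]:

- $L(ut)/L(t)\to u^\beta$ locally uniformly in $u>0$;
- $\inf_{u\ge t}L(u)\sim\sup_{1\le u\le t}L(u)\sim L(t)$;
- $\ln t=o(L(t))$.

They imply $\int_t^\infty e^{-cL(u)}du=e^{-(c+o(1))L(t)}$ for every $c>0$. Consequently

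$$\bar F(t)=e^{-(1+o(1))L(t)},\qquad \omega(t):=1\vee\sup_{0\le x\le t,\ u>x}\frac{f(u)}{\bar F(x)}=e^{o(L(t))}.\tag{12}$$

For large $m$, let $\tau_m$ be the largest solution of $L(r\tau_m)=\ln m$. Then $L(u\tau_m)\sim(u/r)^\beta\ln m$, while $\tau_m$ and $\omega(u\tau_m)$ are $m^{o(1)}$.

Let $\Phi(y;x_1,\ldots,x_i)$ be the result of applying the maps $y\mapsto\max(y,\rho y+x_a)$ for $a=1,\ldots,i$ in turn. Then $T^{(j)}=\Phi(0;X_1,\ldots,X_j)$. By induction,

$$\Phi(y;x_1,\ldots,x_i)=\max\Big\{\rho^ly+\sum_{a=1}^l\rho^{l-a}x_{j_a}\Big\},\tag{13}$$

where the maximum is over all subsequences $j_1<\dots<j_l$, including the empty one.

Let $\kappa_i$ be the minimum of $\sum_{a\le i}x_a^\beta$ over $x\ge0$ with $\sum_{a\le i}\rho^{i-a}x_a\ge1$. For $\beta\le1$ we have $\kappa_i=1$, attained at $(0,\ldots,0,1)$. For $\beta>1$, Hölder's inequality gives

$$\kappa_i=\Big(\sum_{a=0}^{i-1}\rho^{a\beta/(\beta-1)}\Big)^{1-\beta},$$

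attained with $x_a$ proportional to $\rho^{(i-a)/(\beta-1)}$. In both cases $\kappa_i$ is non-increasing in $i$. For $0<y\le t$ define

$$J(y,t)=\min_{1\le i<k}\big\{\kappa_{k-i}y^\beta+\kappa_i(t-\rho^iy)^\beta\big\},$$

$$\Gamma=\inf_{s\ge1}\big\{2J(1,s)-\kappa_ks^\beta\big\},\qquad\gamma_k=r^{-\beta}\Gamma .\tag{14}$$

Clearly $J(y,t)\le2t^\beta$. Concatenating the two minimizing vectors shows that $J(y,t)\ge\kappa_kt^\beta$.

Finally, measure the damage at time $y$ by $w(y)=\mathbf E\min(1,d(y,V))$, and write $|\cdot|$ for Lebesgue measure.

**Lemma 3.1:** *Suppose that (W) holds.*

*a) Locally uniformly in $c>0$, as $t\to\infty$,*

$$\mathbf P\Big(\sum_{a\le k}X_a^\beta\ge ct^\beta\Big)\le e^{-(c-o(1))L(t)}.$$

*In particular, $R_k(t)\le e^{-(\kappa_k-o(1))L(t)}$.*

*b) Let $l$ be an integer, and suppose that $|\{w\le1/2\}\cap[a,a+1]|\ge1/2$ for $a=1,\ldots,l-1$. For $j\le k$, the density of $T_d^{(j)}$ on $[l,l+1]$ is at least $e^{-(\kappa_j+o(1))L(l)}$ as $l\to\infty$, uniformly in such $d$.*

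**Proof:** a) Put $z=c^{1/\beta}t$ and fix an integer $\nu$. On the event in question, the integers $\nu_a=\min(\nu,\lfloor\nu(X_a/z)^\beta\rfloor)$ have sum at least $\nu-k$. They take finitely many values. By (12), each such configuration has probability at most $e^{-(1-k/\nu-o(1))L(z)}$. Let $\nu\to\infty$. The bound on $R_k$ follows from (13).

b) Given $\eta>0$, choose $0<x_1<\dots<x_j$ with $\sum\rho^{j-a}x_a=1$ and $\sum x_a^\beta\le\kappa_j+\eta$. The numbers $y_0=0$, $y_a=\rho y_{a-1}+x_a$ increase strictly to $y_j=1$.

For $1\le a<j$, restrict $T_d^{(a)}$ to the part of $[\lfloor y_al\rfloor,\lfloor y_al\rfloor+1]$ where $w\le1/2$. For large $l$ these intervals are disjoint and lie in $[1,l]$. At such a point $y$ we have $\mathbf P(d(y,V)\le1)\ge1/2$. So the transition density to a point $y'$ of the next interval is

$$\mathbf Ef(y'-\rho y+d(y,V))\ge\tfrac12\inf_{|u-x_{a+1}l|\le3}f(u).$$

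The density of $T_d^{(j)}$ on $[l,l+1]$ is therefore at least

$$4^{-j}\prod_a\inf_{|u-x_al|\le3}f(u)\ge e^{-(\kappa_j+\eta+o(1))L(l)}.\qquad\square$$

The next lemma gives a damage that ruins the large system but is hard to see in a small one.

**Lemma 3.2:** *Suppose that (W) holds. Fix $v\in(0,1)$, put $\tau=v\tau_m$, and let $d=0$ for $y\le\tau$ and $d=\infty$ for $y>\tau$. Then $\sup_t\Delta_m(t)\to1$ as $m\to\infty$. The densities $g_0,g_1$ of $T^{(k)},T_d^{(k)}$ satisfy $\chi^2\le m^{-v^\beta\gamma_k+o(1)}$.*

**Proof:** For $u<1$ we have $m\bar F(ur\tau_m)\to\infty$. By (13), any $l$ units with $X_j>ur\tau_m$ ensure that $T^{(m)}\ge u\tau_m(1-\rho^l)$. Hence $\mathbf P(T^{(m)}>u\tau_m)\to1$ for every $u<1$.

On the other hand, $T_d^{(m)}$ is at most the first value of $T^{(j)}$ that exceeds $\tau$. Given the previous value $y$, the overshoot has the law of $X_1-x$ conditioned on $X_1>x$, where $x=\tau-\rho y\in[r\tau,\tau]$. By (12) the overshoot is $o_P(\tau)$. Thus $\Delta_m(u\tau_m)\to1$ for $v<u<1$.

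Now consider the event $E=\{T_d^{(k)}\ne T^{(k)}\}$. On $E$ there is $j<k$ with

$$\tau<y:=T^{(j)}=T_d^{(k)}<T^{(k)}=\Phi(y;X_{j+1},\ldots,X_k).$$

The maximum (13) is attained by a subsequence of length $i$ with $1\le i\le k-j$, and $\kappa_j\ge\kappa_{k-i}$. So for both $t=T_d^{(k)}$ and $t=T^{(k)}$,

$$\sum_{a\le k}X_a^\beta\ge J(y,t)\ge I(t):=\min_{\tau\le y'\le t}J(y',t).\tag{15}$$

Each of the two failure times equals one of fewer than $2^k$ linear forms in $X_1,\ldots,X_k$. These forms have non-negative coefficients, and the last variable in each has coefficient one.

Fix a form and condition on all variables but that last one. The value $t$ corresponds to a value $x\le t$ of the last variable, and $f(x)\le\omega(t)\bar F(x)$. For this fixed $t$, the inequality $\sum X_a^\beta\ge I(t)$ persists when $x$ is increased. So on $E$ both failure times have a sub-density at most $2^k\omega(t)\mathbf P(\sum X_a^\beta\ge I(t))$.

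Off $E$ the two failure times agree. Hence the same expression bounds $|g_1(t)-g_0(t)|$ for $t>\tau$, while $g_1=g_0$ for $t\le\tau$. Lemma 3.1, with $d=0$ in part b), gives

$$\chi^2\le\int_\tau^\infty\exp\big\{-\big(2I(t)t^{-\beta}-\kappa_k-o(1)\big)L(t)\big\}\,dt .$$

By the homogeneity of $J$, we have $2I(t)-\kappa_kt^\beta\ge\max(\Gamma\tau^\beta,\kappa_kt^\beta)$. Choose $C>1$ with $\kappa_kC^\beta>\Gamma$. Use the first bound on $[\tau,C\tau]$ and the second on $(C\tau,\infty)$. This yields

$$\chi^2\le e^{-(\Gamma-o(1))L(\tau)}=m^{-v^\beta\gamma_k+o(1)}.\qquad\square$$

No damage in the alternative is essentially harder to see.

**Lemma 3.3:** *Suppose that (W) holds, and let $\zeta>0$. There is $C$ such that, for all large $m$ and every damage in $H_1(m,\varepsilon)$, some $t\le C\tau_m$ satisfies*

$$\Delta_k(t)^2\ge m^{-\gamma_k-\zeta}R_k(t).$$

**Proof:** Removing the damage from one unit at a time, starting with the last, gives

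$$\Delta_j(t)=\sum_{a=1}^{j-1}\mathbf E\,\psi_{j-a}(T_d^{(a)},t),\tag{16}$$

where

$$\psi_i(y,t)=\mathbf P\big\{\Phi(y;X_1-d(y,V),X_2,\ldots,X_i)\le t<\Phi(y;X_1,\ldots,X_i)\big\}.$$

Given $X_2,\ldots,X_i$, this event is empty or has the form $x_0<X_1\le x_0+d(y,V)$ with $x_0\ge ry$. For every such $x_0$,

$$\mathbf P\big(x_0<X_1\le x_0+d(y,V)\big)\le\omega(y)\bar F(ry)w(y).\tag{17}$$

*Step 1.* Fix $\eta>0$, and fix $\delta\in(0,1)$ with $F_1(\delta)\le\varepsilon/2$. Put

$$b=(1+\eta)\tau_m,\qquad B=\{y\in[\delta,b]:w(y)>m^{-\eta}\}.$$

We show that for large $m$, uniformly on $H_1(m,\varepsilon)$,

$$|B|>m^{-\eta}.\tag{18}$$

Call the distinct values of $T_d^{(1)},\ldots,T_d^{(m)}$ epochs. At any moment at most one unit operates, and its failure rate is at most $\omega(b)$ while its age is at most $b$. So, for any damage, the mean number of epochs in a Borel set $Q$ is at most $\omega(b)|Q|+m\bar F(b)$. Also, $T^{(m)}\le\max_{j\le m}X_j/r$ by (13), and $m\bar F(rb)\to0$.

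Suppose that (18) fails. Let $d'=d$ on $[\delta,b]\setminus B$ and $d'=0$ elsewhere. Then

$$\mathbf P\big(T_d^{(m)}\ne T_{d'}^{(m)}\big)\le F_1(\delta)+\omega(b)m^{-\eta}+2m\bar F(rb)\le\varepsilon/2+o(1).$$

By (17) with $x_0=ry$, the chain $T_{d'}^{(j)}$ leaves a point $y\le b$ with probability at least $\bar F(ry)/2$ at each step. It therefore stays there for at most $2/\bar F(ry)$ steps on average. So (16) and (17), applied to $d'$, give

$$R_m(t)-R_m^{d'}(t)\le2\omega(b)m^{-\eta}\big(\omega(b)b+1\big)=o(1).$$

Thus $\sup_t\Delta_m(t)\le\varepsilon/2+o(1)$, a contradiction.

*Step 2.* Put $\mu=m^{-\eta}/(b+1)$. By (18) there is a least integer $l\in[0,b]$ with $|B\cap[l,l+1]|\ge\mu$. By its minimality, $l$ satisfies the assumption of Lemma 3.1 b).

Choose $s>1$ with $2J(1,s)-\kappa_ks^\beta\le\Gamma+\eta$. Let $i$ be the smallest minimizer in $J(1,s)$. Choose $x_1,\ldots,x_i\ge0$ with

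$$\rho^i+\sum_a\rho^{i-a}x_a=s,\qquad\sum_ax_a^\beta=\kappa_i(s-\rho^i)^\beta .$$

In (13) with $y=1$, every proper subsequence gives a value below $s$. Indeed, the empty one gives $1$. If one of length $1\le i'<i$ reached $s$, then $i'$ would also be a minimizer, because $\kappa_{k-i'}\le\kappa_{k-i}$. It follows that all $x_a$ are positive, since omitting a zero term does not lower the value.

Let $l$ be large, $y\in[l,l+1]$, and $|X_a-x_al|\le1$ for $2\le a\le i$. Let $x_0=x_1l+O(1)$ be the value of the first variable at which the full sequence in (13) gives $sl$. At $x_0$ all proper subsequences give less than $sl$. So $\Phi(y;x,X_2,\ldots,X_i)>sl$ exactly when $x>x_0$. Consequently

$$\psi_i(y,sl)\ge w(y)\exp\big\{-\big(\kappa_i(s-\rho^i)^\beta+o(1)\big)L(l)\big\}.$$

Keep only the term $a=k-i$ in (16). By Lemma 3.1,

$$\Delta_k(sl)\ge\mu m^{-\eta}e^{-(J(1,s)+o(1))L(l)},\qquad R_k(sl)\le e^{-(\kappa_ks^\beta-o(1))L(l)}.$$

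Hence there is $l_0$, independent of $m$ and $d$, such that for $l\ge l_0$

$$\frac{R_k(sl)}{\Delta_k(sl)^2}\le\mu^{-2}m^{2\eta}e^{(\Gamma+2\eta)L(l)}\le m^{4\eta+(\Gamma+2\eta)(1+\eta)^\beta r^{-\beta}+o(1)} .$$

If $l<l_0$, take $t=l_0+2$ and the term $a=k-1$. For $y\in[\delta,l_0]$, the density of $T_d^{(k-1)}$ is at least $f(y)F_1(r\delta)^{k-2}$, and $\psi_1(y,t)\ge w(y)\inf_{[1,t+1]}f$. So $\Delta_k(t)\ge c\mu m^{-\eta}=m^{-2\eta-o(1)}$.

In both cases a sufficiently small $\eta$ gives the assertion. $\square$

**Theorem 3.4:** *Suppose that (W) holds. For fixed $k\ge2$ and $\varepsilon\in(0,1)$,*

$$\lim_{m\to\infty}\frac{\ln N(m,k,\varepsilon)}{\ln m}=\gamma_k ,$$

*where $\gamma_k$ is given by (14).*

**Proof:** The lower bound follows from (3) and Lemma 3.2 on letting $v\uparrow1$.

For the upper bound we use a simple version of the Berk–Jones band [13]. For $n$ observations with continuous survival function $R$,

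$$\mathbf P\Big(\sup_t\big|\sqrt{\hat R(t)}-\sqrt{R(t)}\big|>z\Big)\le2ne^{-nz^2}.\tag{19}$$

To prove it, pass to the empirical c.d.f. $\hat G$ of a uniform sample. The event implies one of at most $2n$ events: $\hat G(u)\ge i/n$ with $\sqrt u=\sqrt{i/n}-z$, or $\hat G(u)\le i/n$ with $\sqrt u=\sqrt{i/n}+z$. The Kullback–Leibler divergence between Bernoulli laws with parameters $i/n$ and $u$ is at least $(\sqrt{i/n}-\sqrt u)^2$. So Chernoff's bound gives (19).

Put $z_n^2=n^{-1}\ln(8n/\alpha)$, and reject $H_0^*$ if $\sup_t(\sqrt{R_k}-\sqrt{\hat R})>z_n$. Both errors are below $\alpha$ provided that $\Delta_k(t)>4z_n\sqrt{R_k(t)}$ for some $t$. By Lemma 3.3 this holds for large $m$ when $n\ge m^{\gamma_k+2\zeta}$. $\square$

Differentiation in (14) makes the exponent explicit. If $\beta\le1$, then $\gamma_k=2+r^{-\beta}$ for all $k$. If $\beta>1$, then

$$\gamma_2=\begin{cases}2+(2-\kappa_2)\,r^{-\beta},&2r^{\beta-1}\ge\kappa_2,\\[4pt] r^{-\beta}\Big[2-\kappa_2\rho^\beta\big(1-(\kappa_2/2)^{1/(\beta-1)}\big)^{1-\beta}\Big],&2r^{\beta-1}<\kappa_2 .\end{cases}$$

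## 4. Goodness-of-fit with unknown unit distributions

Let $F_1$ and $r$ be unknown. We use the following independent data:

a) two samples, each of $kn$ failure times in "hot" conditions;

b) a sample of $kn$ failure times in "warm" conditions;

c) the failure times of $n$ systems $S(1,k-1)$, with empirical survival function $\hat R$.

Let $\hat F_1$ and $\hat F_2$ be the empirical c.d.f.'s of the first "hot" sample and of the "warm" sample. Set

$$u_n=\sqrt{\frac{\ln(4/\alpha)}{2kn}},\qquad r^+=\min\Big\{1,\ \frac{\hat F_1^{-1}(1/2+u_n)}{\hat F_2^{-1}(1/2-u_n)}\Big\},$$

with $r^+=1$ if $u_n\ge1/2$.

Split the second "hot" sample into $n$ groups of $k$. From each group compute an artificial system failure time by (1), with $d=0$ and with $r^+$ in place of $r$. Let $\hat R^*$ be the empirical survival function of these times. The hypothesis $H_0^*$ is rejected if

$$\sup_t\Big(\sqrt{\hat R^*(t)}-\sqrt{\hat R(t)}\Big)>2z_n,\qquad z_n^2=n^{-1}\ln(8n/\alpha).\tag{20}$$

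The idea of comparing real systems with a reconstruction from unit data is that of [1]. The square roots make the comparison sensitive in the tail.

**Theorem 4.1:** *The test (20) has level at most $\alpha$ for every $n$, every continuous $F_1$ and every $r\in(0,1)$. Its power is at least $1-\alpha$ throughout $H_1(m,\varepsilon)$ in each of the following cases:*

*a) the assumptions of Theorem 2.2 hold and $n\ge CN_0\ln N_0$, where $N_0=\varepsilon^{-2}(m/k)^{2+1/r}$ and $C$ depends only on $r,\alpha$;*

*b) (W) holds, $k$, $\varepsilon$ and $\zeta>0$ are fixed, $m$ is large and $n\ge m^{\gamma_k+\zeta}$.*

**Proof:** Write $T^{(j)}(r)$ to show the dependence on $r$. For $r\le r'\le1$,

$$(r/r')\,T^{(j)}(r)\le T^{(j)}(r')\le T^{(j)}(r).\tag{21}$$

The right inequality follows by induction. So does the left one, because $Y_j=(r'/r)T^{(j)}(r')$ satisfies $Y_j\ge Y_{j-1}+(X_j-rY_{j-1})_+$.

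Let $R^*$ be the survival function of an artificial system, given $r^+$. By (19), with probability at least $1-\alpha/2$ both empirical square roots in (20) are uniformly within $z_n$ of $\sqrt{R^*}$ and $\sqrt{R_k^d}$, respectively.

If $x$ is a median of $F_1$, then $x/r$ is a median of $F_2$. Hoeffding's inequality at these points gives $\mathbf P(r^+<r)\le\alpha/2$. When $r^+\ge r$, (21) gives $R^*\le R_k$. This proves the statement on the level.

In cases a) and b), $f$ is continuous and positive at the median. Apply Hoeffding's inequality at the quantiles of orders $1/2\pm2u_n$, or use $r^+\le1$ if $u_n>1/8$. With probability at least $1-\alpha/2$ we get $r^+\le(1+h)r$, where $h=C/\sqrt{kn}$. On this event $R^*(t)\ge R_k((1+h)t)$ by (21).

Under $H_0^*$ the unit operating at time $u$ has age at most $u$, so the failure rate of $T^{(k)}$ is at most $\omega(u)$. Therefore $\sqrt{R^*(t)}-\sqrt{R_k^d(t)}>4z_n$, and the power is at least $1-\alpha$, whenever

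$$\Delta_k(t)>8z_n\sqrt{R_k(t)}+ht\,\omega((1+h)t)\,R_k(t).\tag{22}$$

In case a), take the failure rate equal to one, so that $\omega=1$. By (5), $t\sqrt{R_k(t)}\le C\ln k$. For $t\ge\tau_m$ the right side of (22) is thus at most $Cz_n(k/m)^{1/(2r)}$, and (11) implies (22).

In case b), take $t$ from Lemma 3.3 with $\zeta/2$ in place of $\zeta$. Then $t\,\omega((1+h)t)\le m^{o(1)}$, and (22) follows. $\square$

Let us now turn to the test of [1], where $k=2$ and the unit samples have sizes $n_1,n_2$. It rejects when $(Y/\hat\sigma)^2>\chi^2_{1-\alpha}(1)$, with

$$Y=\sqrt n\,(\tilde\mu-\bar T),\qquad\hat\sigma^2=s^2+\tilde\sigma^2 .$$

Here $\bar T$ and $s^2$ are the empirical mean and variance of the system failure times, while $\tilde\mu$ and $\tilde\sigma^2$ depend only on the unit samples. Suppose that (W) and $H_0^*$ hold and that $n_i/n\to l_i\in(0,1)$. By Theorem 3.1 of [1] and the variance estimator given after it, $Y$ is asymptotically $N(0,\sigma^2)$ and $\hat\sigma\to\sigma>0$ in probability.

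**Theorem 4.2:** *Suppose that (W) holds, $\varepsilon\in(0,1)$ is fixed, $m,n\to\infty$ and $n_i/n\to l_i\in(0,1)$. Put $\gamma^*=2+2r^{-\beta}$.*

*a) If $\limsup\ln n/\ln m<\gamma^*$, the power of the test of [1] tends to $\alpha$ along some sequence of damages in $H_1(m,\varepsilon)$.*

*b) If $\liminf\ln n/\ln m>\gamma^*$, its power tends to one uniformly on $H_1(m,\varepsilon)$.*

*Moreover, $\gamma^*-\gamma_2\ge\kappa_2r^{-\beta}>0$.*

**Proof:** Couple damaged and undamaged systems by (1), using the same unit samples. Then $Y_d-Y$ is $\sqrt n$ times an average of $n$ independent copies of $T^{(2)}-T_d^{(2)}\ge0$.

a) For the damage of Lemma 3.2,

$$\mathbf E\big(T^{(2)}-T_d^{(2)}\big)\le\bar F(\tau)\int_{r\tau}^\infty\bar F(x)\,dx=m^{-v^\beta\gamma^*/2+o(1)}.$$

With $v$ close to one this gives $Y_d-Y=o_P(1)$. By dominated convergence $\mathbf E\big[(T^{(2)})^2-(T_d^{(2)})^2\big]\to0$, so $\hat\sigma_d^2-\hat\sigma^2=o_P(1)$. Thus $Y_d/\hat\sigma_d$ is asymptotically standard normal.

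b) In the notation of (18),

$$T^{(2)}-T_d^{(2)}\ge\min(1,d(X_1,V_2))\,\mathbf 1_{\{X_1\in B,\ X_2>rb+1\}} .$$

The right side lies in $[0,1]$, and its mean is at least

$$m^{-2\eta}\,\bar F(rb+1)\inf_{[\delta,b]}f=m^{-2\eta-(1+\eta)^\beta\gamma^*/2+o(1)}.$$

For small $\eta$, Chebyshev's inequality gives $Y_d-Y\to\infty$ in probability, uniformly in $d$. Also $Y=O_P(1)$, and $\hat\sigma_d=O_P(1)$ uniformly because $T_d^{(2)}\le T^{(2)}$. This proves b).

The last assertion follows by taking $s=1$ in (14). $\square$

## 5. Numerical examples

Table 1 is computed from (14) and Theorem 4.2. For $\beta=2$, adding one more stand-by unit to the tested systems already lowers the exponent.

Table 1. Exponent of $m$ in the required number of systems, $r=1/2$

| Unit distribution | Test of [1], $k=2$ | Best test, $k=2$ | Best test, $k=3$ |
|---|---|---|---|
| Exponential | 6 | 4 | 4 |
| Weibull, $\beta=2$ | 10 | $34/5=6.8$ | $562/105\approx5.35$ |

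The effect is large even for moderate $m$. Take standard exponential units, $r=1/5$ and $m=10$, and let every switching after $\tau=5\ln3$ fail. By the law of $M(t)$, $R_{10}(t)$ is the probability of at least 5 successes in 14 trials with success probability $e^{-t/5}$. At $t=5\ln4$,

$$R_{10}(t)\approx0.2585,\qquad R_{10}^d(t)=R_{10}(\tau)\,e^{\tau-t}\approx0.1245 .$$

The damage thus removes more than half of the predicted reliability. The Hellinger affinity of these two Bernoulli laws is below $0.9852$, and $0.9852^{210}<0.05$. So 210 systems $S(1,9)$ separate the two hypotheses with both errors below 5 per cent.

For $S(1,1)$ and $t>\tau$ we have $g_0(t)=6e^{-t}(1-e^{-t/5})\ge4e^{-t}$ and $\Delta_2(t)=e^{-t}u(t)$, where $u(t)=\int_\tau^te^{-y/5}dy$. Integration by parts gives

$$\chi^2\le\frac14\int_\tau^\infty e^{-t}(u-u')^2dt=\frac14\int_\tau^\infty e^{-t}(u')^2dt=\frac5{28\cdot3^7}.$$

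By (3), any test with both errors at most 5 per cent needs the failure times of more than 32,000 systems $S(1,1)$.
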